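# Fully Local Regret in Weakly Connected Factored Average-Reward MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Cartesian product of average-reward MDPs, regret is governed by the base MDPs alone. Talebi, Jonsson and Maillard (2021) left open what happens once the base MDPs interact weakly. We answer this for networks of $m$ components. Let $\tau$ bound the time that one copy of a component needs to catch up with another, and let $\rho$ be $\tau$ times the total influence of a component on the transitions of the others. For $\rho<1$, we give an algorithm whose expected regret per component, against the optimal centralized policy, is $\widetilde{\mathcal O}\big(w\sqrt{\tau dT}/(1-\rho)\big)$. Here $d$ is the average number of parameters of a component and $w$ bounds its influence on the rewards. The bound holds for every $T$, has no lower-order term, and does not depend on $m$, even logarithmically. A lower bound on networks of degree four matches it in $\tau$, $\rho$, $d$ and $T$ up to a logarithm, and shows that the threshold $\rho=1$ is exact. The algorithm acts on a partly simulated state. We show that acting greedily on the true state can lose a further factor $\sqrt\tau$ under model error.

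## 1 INTRODUCTION

A factored Markov decision process (FMDP) describes $m$ components whose transitions and rewards each depend on a few coordinates. Factorization reduces the number of parameters to learn. Under the average-reward criterion, however, regret also depends on the time needed to recover from a mistake, and this time is usually measured globally.

Talebi et al. (2021) localize it in two ways. For generic structures they introduce the *factored diameter*. For Cartesian products they prove a bound involving only the base MDPs. Neither improvement survives a small perturbation of a product. The product structure is lost, and once the local transitions have full support, the factored diameter equals the global diameter, which can be exponential in $m$. Their Remark 2 proposes weakly connected MDPs as an important next case. We determine the minimax regret for such networks.

**Related Work.** Regret bounds for FMDPs begin with Osband and Van Roy (2014). In the episodic setting, Tian et al. (2020) and Chen et al. (2021) obtain square-root dependence on the episode length. Their bounds grow with $m$ even for normalized rewards, and some growth is unavoidable for general FMDPs (Rosenberg and Mansour, 2021). In the average-reward setting, the closest result is the FSRL algorithm of Xu and Tewari (2020). Its regret bound is linear in a known bound on the *factored span*, which in our setting can be of order $\tau/(1-\rho)$. For tabular MDPs, square-root dependence on the span is known (e.g., Boone and Zhang, 2024; Zamir et al., 2026). To our knowledge, no earlier bound for interacting components has this dependence and is also free of $m$.

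Dobrushin-type conditions are used in networked reinforcement learning to prove spatial decay of value functions and to optimize local policies (Qu et al., 2020; Chakraborty et al., 2026). Those results do not concern regret against the centralized optimum. For independent arms coupled through a budget, Akbarzadeh and Mahajan (2022) bound Bayesian regret, and Wu et al. (2026) bound sample complexity under a generative model. For heterogeneous arms that all yield rewards, their errors per arm grow with the number of arms.

**Outline and Contributions.** Section 2 defines weak connection. Section 3 presents the algorithm, MASK-UCRL, and Section 4 states the results:

- Theorem 1 is the regret bound that is free of $m$.
- Theorem 2 is the matching lower bound.
- Lemma 2, the main tool, executes a plan made in a wrong model so that each component pays only for its own error.
- Propositions 1 and 2 show that greedy execution fails this lemma, and that the diameters of the base MDPs cannot replace $\tau$.

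All proofs are in the appendices.

**Notations.** We write $[m]=\{1,\dots,m\}$ and $pf=\sum_yp(y)f(y)$. Total variation distance is $\mathrm{TV}$, and $\mathsf H^2(p,p')=\sum_y(\sqrt{p(y)}-\sqrt{p'(y)})^2$. Recall that $\mathsf H$ is a metric and $\mathsf H^2\le\min\{2\,\mathrm{TV},\mathrm{KL}\}$. A function on a product set is *$L$-Lipschitz* if changing one coordinate changes its value by at most $L$.

## 2 PROBLEM FORMULATION

**Factored Representations.** The state space is $\mathcal S=\otimes_{i=1}^m\mathcal S_i$, and the action space is any nonempty $\mathcal A\subseteq\otimes_{i=1}^m\mathcal A_i$. All sets are finite, and $\mathcal X=\mathcal S\times\mathcal A$. Component $i$ has a scope $Z_i$, a subset of the $2m$ coordinates. Its transition law $P_i(\cdot|x)$ and its reward law on $[0,1]$, with mean $\mu_i(x)$, depend only on the *context* $x[Z_i]\in\mathcal X[Z_i]$. We have
$$P(s'|x)=\prod_{i=1}^mP_i(s'[i]\,|\,x),\qquad \mu(x):=\sum_{i=1}^m\mu_i(x).$$
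The structure $\mathcal G$, consisting of these sets and scopes, is known. We put
$$S_i=|\mathcal S_i|,\qquad X_i=|\mathcal X[Z_i]|,\qquad d=\frac1m\sum_iS_iX_i,\qquad \iota=\log\big(2T\max_iX_i\big).$$

**Regret Minimization in FMDPs.** At time $t$ the learner sees $s_t$, plays $a_t$, and observes every reward $r_t[i]$. We write $x_t=(s_t,a_t)$. As in Talebi et al. (2021), regret is normalized per component:
$$\mathfrak R(T)=Tg^\star-\sum_{t=1}^T\frac1m\sum_{i=1}^mr_t[i].$$
Here $g^\star=\lim_kV^M_k(s_1)/(mk)$ is the optimal gain, and $V_k^M(s)$ is the largest expected sum of $\mu$ over $k$ steps from $s$ in the FMDP $M$.

**Weak Connection.** Call $x,x'\in\mathcal X$ *$i$-adjacent* if they differ at most in the state and action of component $i$.

**Definition 1 (Influences).** For $j\ne i$, let $\varepsilon_{ij}$ be the largest value of $\mathrm{TV}(P_j(\cdot|x),P_j(\cdot|x'))$ over $i$-adjacent $x,x'$. Let $\varepsilon(M)=\max_i\sum_{j\ne i}\varepsilon_{ij}$. Let $w(M)$ be the largest value of $|\mu(x)-\mu(x')|$ over all $i$ and all $i$-adjacent $x,x'$.

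If every component meets at most $k$ scopes, then $w(M)\le k$. Interactions through rewards need not be small.

**Definition 2 (Pursuit Diameter).** Take two copies of component $i$, a *leader* and a *follower*. Each step has two parts.

1. A *driver* picks $x_t\in\mathcal X$ whose $i$-th state coordinate is the leader's state. It may use the leader's past and its own randomness, but it does not see the follower.
2. A *pursuit strategy* sees $x_t$ and the past. It picks, possibly at random, an $i$-adjacent $x'_t\in\mathcal X$ whose $i$-th state coordinate is the follower's state, and a coupling of $P_i(\cdot|x_t)$ and $P_i(\cdot|x'_t)$. The copies move according to this coupling.

Component $i$ has *pursuit diameter at most $\tau$* if some strategy makes the copies coincide within $\tau$ steps in expectation, for every driver and all initial states.

**Definition 3 (Weakly Connected FMDPs).** For $\tau,w\ge1$ and $\rho\ge0$, the class $\mathbb M_{\mathcal G}(\tau,\rho,w)$ consists of the FMDPs with structure $\mathcal G$, all pursuit diameters at most $\tau$, $\varepsilon(M)\le\rho/\tau$, and $w(M)\le w$.

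The parameter $\rho$ is a reproduction number: a discrepancy lasts about $\tau$ steps and creates others at rate at most $\varepsilon(M)$.

**Remark 1.** There are two basic families of examples.

(a) *Perturbed products.* Let $\mathcal A$ be the full product. Take communicating aperiodic base MDPs, so that under uniformly random actions all $k$-step transition probabilities are at least some $p>0$. Suppose each $P_i(\cdot|x)$ is within $p/(2k)$ of the base kernel in total variation. An independent follower playing at random is then at the leader's position after $k$ steps with probability at least $p/2$. Hence we may take $\tau=2k/p$. With bounded degrees, $\rho<1$ holds on a neighborhood of the product whose radius does not depend on $m$.

(b) *Contracting components.* Suppose that changing $s[i]$ alone moves $P_i(\cdot|x)$ by at most $1-1/\tau$ in total variation. Copying the leader's action and coupling maximally gives pursuit diameter at most $\tau$. This works under arbitrary constraints on the joint action, and $\rho<1$ becomes a Dobrushin-type condition.

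## 3 THE MASK-UCRL ALGORITHM

The algorithm needs only the following consequence of weak connection (see Lemma 1).

**Definition 4 (Regularity).** For $\tau,c\ge1$, an FMDP $M$ is *$(\tau,c)$-regular* if $\varepsilon(M)\le1/\tau$, $w(M)\le c$, and every $V_k^M$ is $L$-Lipschitz, where $L:=\tau c$.

The inputs are $\mathcal G,T,\tau,c$. Fix $K=64$ and $C_0=17K^3$. Time is divided into episodes of length
$$n=\Big\lceil K^3\max\Big\{\tau,\sqrt{\tau T/(d\iota^2)}\Big\}\Big\rceil .$$

### 3.1 Confidence Sets

At the start of an episode, let $N_i(o)$ count the previous visits to context $o$ of component $i$. Let $\widehat P_i(\cdot|o)$ and $\widehat\mu_i(o)$ be the empirical estimates, and put $\beta_i=3S_i\iota$. A model $M'$ is *plausible at $i$* if every visited context $o$ satisfies
$$\mathsf H^2\big(\widehat P_i(\cdot|o),P'_i(\cdot|o)\big)\le\frac{\beta_i}{N_i(o)},\qquad\big(\widehat\mu_i(o)-\mu'_i(o)\big)^2\le\frac{\beta_i}{N_i(o)}.$$
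Let $B(M')$ be the number of components at which $M'$ is not plausible. We penalize such components instead of forbidding them, which avoids a union bound over $[m]$.

### 3.2 MASK-UCRL: Pseudo-code

**Algorithm 1: MASK-UCRL.** In each episode, starting from the current state $s$:

1. Among the $(\tau,c)$-regular FMDPs $M'$ with structure $\mathcal G$, choose $\widetilde M$ maximizing $V_n^{M'}(s)-C_0cnB(M')$ to within $1$.
2. Call MaskedRun$(\widetilde M)$, stopping if time $T$ is reached.

Within an episode, index time by $t\in[n]$. Let $\widetilde V_t=V^{\widetilde M}_{n+1-t}$, and let $\widetilde\pi_t$ be an optimal policy for these $n$ steps in $\widetilde M$. MaskedRun maintains a *virtual state* $z_t\in\mathcal S$ and builds $z_{t+1}$ one coordinate at a time. Put $\bar x_t=(z_t,a_t)$ and $\bar p_{i,t}=\widetilde P_i(\cdot|\bar x_t)$. Once the first $i-1$ coordinates of $z_{t+1}$ are fixed, define
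$$\varphi_{i,t}(y)=\mathbb E_Y\,\widetilde V_{t+1}\big(z_{t+1}[1],\dots,z_{t+1}[i-1],\,y,\,Y_{i+1},\dots,Y_m\big),$$
with independent $Y_j\sim\bar p_{j,t}$. Set
$$\psi_{i,t}=\varphi_{i,t}-\bar p_{i,t}\varphi_{i,t},\qquad v_{i,t}=\bar p_{i,t}\psi_{i,t}^2 .$$
By regularity, $\psi_{i,t}$ has oscillation at most $L$, so $|\psi_{i,t}|\le L$ and $v_{i,t}\le L^2$. The remaining parameters are
$$q=\frac{K^2\tau}{n},\qquad\lambda=\frac1{K^2L},\qquad\bar v=K^3L^2,\qquad\ell=\Big\lceil\frac\tau K\Big\rceil,\qquad b=4Kcn .$$

**Algorithm 2: MaskedRun$(\widetilde M)$.** Set $z_1=s_1$ and $W_i=0$ for all $i$. No component is retired. For $t=1,\dots,n$:

1. Every component that is neither retired nor in a round starts a *round*. An independent coin makes the round *masked* with probability $q$, and *open* otherwise.
2. Play $a_t=\widetilde\pi_t(z_t)$ and observe $s_{t+1}$.
3. For $i=1,\dots,m$:
   - If $i$ is in a round, call the step *final* when it is the round's $\ell$-th step, or when the sum of $v_{i,t'}$ over the round, including $t'=t$, is at least $\bar v$.
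   - If $i$ is retired, draw $z_{t+1}[i]$ from $\bar p_{i,t}$. If its round is masked and the step is not final, draw $z_{t+1}[i]$ from $\bar p_{i,t}\cdot(1+\lambda\psi_{i,t})$. Otherwise set $z_{t+1}[i]=s_{t+1}[i]$.
   - Add $\psi_{i,t}(z_{t+1}[i])$ to $W_i$.
   - If the step is final, end the round. If $|W_i|\ge b$, end the round and *retire* $i$ for the rest of the episode.

Every round starts with $z_t[i]=s_t[i]$, and an open round preserves this equality.

Optimism over a constrained class follows Bartlett and Tewari (2009) and Xu and Tewari (2020). Virtual states and leader–follower synchronization were used by Hong et al. (2023) for planning in known restless bandits. Here the virtual state serves a different purpose, which is protection against model error.

## 4 MASK-UCRL: REGRET ANALYSIS

**From Pursuit to Regularity.** The first lemma adapts path coupling (Bubley and Dyer, 1997) to optimal value functions. It assumes nothing about the locality of the optimal policy.

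**Lemma 1.** *If $\rho<1$, every $M\in\mathbb M_{\mathcal G}(\tau,\rho,w)$ is $(\tau,c)$-regular with $c=w/(1-\rho)$.*

**A Local Simulation Lemma.** The error that component $i$ meets during an episode is
$$\Lambda_i=\sum_{t=1}^n\Big[\mathsf H^2\big(\widetilde P_i(\cdot|x_t),P_i(\cdot|x_t)\big)+\big(\widetilde\mu_i(x_t)-\mu_i(x_t)\big)^2\Big].$$

**Lemma 2 (Local Simulation).** *Let $M$ and $\widetilde M$ be $(\tau,c)$-regular with the same structure, and let $n\ge K^3\tau$. When MaskedRun$(\widetilde M)$ is executed in $M$,*
$$\widetilde V_1(s_1)-\mathbb E\sum_{t=1}^n\mu(x_t)\le C_0\,c\sum_{i=1}^m\Big(\tau+n\,\mathbb E\min\{1,\Lambda_i\}\Big).$$

The idea is as follows. A Hellinger error $\delta$ at component $i$ costs about $\delta\sqrt{v_{i,t}}$ per step. In a single MDP, the law of total variance makes this variance of order $L$ on average, rather than $L^2$. Applied to a large network, that law gives nothing for an individual component.

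MaskedRun does not try to bound the variance. It recovers the loss instead. A masked component tilts its virtual moves toward high values and gains $\lambda v_{i,t}$ per step. The tilt is too weak for the rest of the system to detect reliably within a round, so masked rounds meet about as much variance as open ones. A few masked rounds therefore pay for all the open rounds. Retirement limits the damage done by a badly modeled component.

If all Hellinger errors are at most $\delta$, with $\delta$ small and rewards correct, then $n\approx\sqrt\tau/\delta$ gives a loss of $\mathcal O(c\sqrt\tau\,\delta)$ per step and component. Greedy execution does not achieve this.

**Proposition 1.** *Let $\tau\ge8$ be an integer, $0<\delta\le1/\tau$ and $n\ge4\tau$. For all large even $m$, there are a structure $\mathcal G$, an initial state, and $M,\widetilde M\in\mathbb M_{\mathcal G}(\tau,0,1)$ with equal rewards and all local Hellinger errors at most $\delta$, such that playing $a_t=\widetilde\pi_t(s_t)$ in $M$ gives*
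$$\widetilde V_1(s_1)-\mathbb E\sum_{t=1}^n\mu(x_t)\ge mn\tau\delta/16 .$$

**Regret Bound for Generic Structure.**

**Theorem 1 (Regret of MASK-UCRL).** *There is an absolute constant $C$ such that, for every structure, every $(\tau,c)$-regular FMDP, every initial state and every $T\ge1$,*
$$\mathbb E\,\mathfrak R(T)\le C\,c\,\iota\sqrt{\tau dT}.$$
*In particular, on $\mathbb M_{\mathcal G}(\tau,\rho,w)$ with $\rho<1$,*
$$\mathbb E\,\mathfrak R(T)\le C\,\frac{w\,\iota}{1-\rho}\sqrt{\tau dT}.$$

Exact products are included. Their value functions are sums of base value functions (Talebi et al., 2021, Lemma 2), and each of those has span at most the base diameter (Jaksch et al., 2010). A product of MDPs with diameters at most $D$ is therefore $(D,1)$-regular, and its regret is $\widetilde{\mathcal O}(\sqrt{DdT})$.

**A Matching Lower Bound.**

**Theorem 2 (Lower Bound).** *There is an absolute constant $c_0>0$ with the following property. For all $A\ge2$ and $m\ge5$, there is a structure $\mathcal G$ with $S_i=2$ and $X_i=32A$ such that, for all $\tau\ge2$, $0\le\rho\le1-1/m$ and $T\ge1$, every algorithm satisfies*
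$$\mathbb E\,\mathfrak R(T)\ge c_0\min\Big\{T,\ \frac{\sqrt{\tau AT}}{1-\rho}\Big\}$$
*for some communicating $M\in\mathbb M_{\mathcal G}(\tau,\rho,1)$ and some initial state.*

This structure has $d=64A$. Thus, at every horizon and for all $m\ge\max\{5,1/(1-\rho)\}$, its minimax regret is
$$\min\Big\{T,\ \frac{\sqrt{\tau dT}}{1-\rho}\Big\}$$
up to a factor $\mathcal O(\iota)$. The classes increase with $\rho$, so for $\rho\ge1$ no sublinear bound holds uniformly in $m$.

**Base Diameters Do Not Suffice.** Some replacement for the diameter is necessary in Definition 3.

**Proposition 2.** *Let $0<\varepsilon\le1/2$ and $T\ge8/\varepsilon$. There are two communicating FMDPs with two binary components, $\varepsilon(M)\le\varepsilon$ and $w(M)\le2$, whose local kernels are within $\varepsilon$ in total variation of those of base MDPs of diameter $1$, such that every algorithm has expected regret at least $T/16$ on one of them.*

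## 5 CONCLUSIONS

Below the threshold $\rho=1$, a network of any size can be learned at a local rate. The worst-case price of its transition interactions is the factor $1/(1-\rho)$.

The results have some limits. They concern expected regret. MASK-UCRL needs bounds on $\tau$ and $c$, and it is not computationally efficient. Theorem 2 uses binary components, so it does not show that the factor $S_i$ in $d$ is necessary. It also leaves open the optimal dependence on $w$, and the exact rate when $m<1/(1-\rho)$.

## A PROOF OF THE REGULARITY LEMMA (LEMMA 1)

Only the Lipschitz property needs proof. With $c=w/(1-\rho)$ and $L=\tau c$, we have $w+\varepsilon(M)L\le c$. We use induction on $k$, starting from $V_0=0$.

Let $s_1$ and $s'_1$ differ only in coordinate $i$. Run an optimal $k$-step policy from $s_1$. This policy and the other components form a driver for the leader $s_t[i]$. Run the pursuit strategy with the follower started at $s'_1[i]$. Draw the other components from $P_j(\cdot|x_t)$, independently of the coupled move of the two copies.

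Let $s'_t$ be $s_t$ with coordinate $i$ replaced by the follower's state, and put $D_t=V_{k+1-t}(s_t)-V_{k+1-t}(s'_t)$. Bellman's equation gives
$$V_{k+1-t}(s_t)=\mu(x_t)+P(\cdot|x_t)V_{k-t},\qquad V_{k+1-t}(s'_t)\ge\mu(x'_t)+P(\cdot|x'_t)V_{k-t}.$$
Given the joint past, $s_{t+1}$ has law $P(\cdot|x_t)$, and $s'_{t+1}$ has law $P_i(\cdot|x'_t)\otimes\bigotimes_{j\ne i}P_j(\cdot|x_t)$. Since $V_{k-t}$ is $L$-Lipschitz, replacing one factor $P_j(\cdot|x'_t)$ by $P_j(\cdot|x_t)$ changes its mean by at most $\varepsilon_{ij}L$. Therefore
$$D_t\le w+\varepsilon(M)L+\mathbb E[D_{t+1}\mid\text{past}]\le c+\mathbb E[D_{t+1}\mid\text{past}].$$
We have $D_t=0$ when the copies first meet, and also at $t=k+1$. Summing up to the earlier of these times gives $D_1\le c\tau=L$. Exchanging $s_1$ and $s_1'$ completes the induction. ∎

## B CONCENTRATION AND CHANGE OF MEASURE

**Lemma 3.** *For each $i$, with probability at least $1-1/T$, the true model is plausible at $i$ in every episode.*

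*Proof.* Consider the first $N\le T$ observations at one context. By the method of types (Cover and Thomas, 2006, Theorem 11.2.1),
$$\mathbb P\big(N\,\mathrm{KL}(\widehat P_i\|P_i)>\beta_i\big)\le(N+1)^{S_i}e^{-\beta_i}.$$
By Hoeffding's inequality, the reward condition fails with probability at most $2e^{-2\beta_i}$. A union bound over $N$ and the contexts gives
$$X_iT\big((2T)^{S_i}e^{-\beta_i}+2e^{-2\beta_i}\big)\le1/T,$$
because $e^{-\beta_i}\le(2TX_i)^{-3S_i}$. ∎

The next lemma is a discrete form of the Hellinger-process bounds of Kabanov et al. (1986).

**Lemma 4.** *Let $\mathbb P_0,\mathbb P_1$ be laws of a finite sequence of finitely valued variables, generated by history-dependent kernels $p_k$ and $p'_k$. For $\theta\in(0,1)$, let $G=\{\sum_k\mathsf H^2(p_k,p'_k)\le\theta\}$. Then every event $E$ satisfies*
$$\mathbb P_1(E)\ge\mathbb P_0(E\cap G)-\sqrt\theta .$$

*Proof.* Let $p''_k=p'_k$ if $\sum_{j\le k}\mathsf H^2(p_j,p'_j)\le\theta$, and $p''_k=p_k$ otherwise. The resulting law $\mathbb P_2$ agrees with $\mathbb P_1$ on subsets of $G$.

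The affinities $\alpha_k=\sum_y\sqrt{p_k(y)p''_k(y)}=1-\mathsf H^2(p_k,p''_k)/2$ satisfy $\prod_k\alpha_k\ge1-\theta/2$ on every path. Each $\sqrt{p_kp''_k}/\alpha_k$ is a probability kernel, so the affinity of $\mathbb P_0$ and $\mathbb P_2$ is an average of $\prod_k\alpha_k$. Hence
$$\mathrm{TV}(\mathbb P_0,\mathbb P_2)\le\sqrt{1-(1-\theta/2)^2}\le\sqrt\theta .$$
It follows that $\mathbb P_1(E)\ge\mathbb P_2(E\cap G)\ge\mathbb P_0(E\cap G)-\sqrt\theta$. ∎

## C PROOF OF THE LOCAL SIMULATION LEMMA (LEMMA 2)

From $n\ge K^3\tau$ we get
$$q\le1/K,\qquad L\le b,\qquad\lambda b\ge2,\qquad qL=4\bar v/b,\qquad Kc(\ell-1)\le L.\tag{1}$$
Within a step, we reveal the pairs $(s_{t+1}[j],z_{t+1}[j])$ in the order $j=1,\dots,m$. Just before component $i$ moves, $s_{t+1}[i]$ has conditional law $P_i(\cdot|x_t)$. At that moment $\psi_{i,t}$ is known, as is whether the step is final.

Let $W_{i,t}$ be the value of $W_i$ before step $t$. With $\widetilde\varepsilon_{ji}$ denoting the influences in $\widetilde M$, define
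$$J_i=\sum_{t=1}^n\mathbb I\{z_t[i]\ne s_t[i]\},\qquad u_{i,t}=\sum_{j\ne i}\widetilde\varepsilon_{ji}\,\mathbb I\{z_t[j]\ne s_t[j]\}.$$
Sections C.1–C.4 prove, for each $i$,
$$\mathbb E\big[-W_{i,n+1}+KcJ_i\big]\le(16K^3+1)L+20L\,\mathbb E\sum_tu_{i,t}+(4K+5)\,b\,\mathbb E\min\{1,\Lambda_i\}.\tag{2}$$
In those sections we fix $i$ and drop it from the subscripts of $W,J,u,v,\psi,\bar p,\Lambda$.

### C.1 A Concave Potential

Let $h_t=\mathsf H^2(\widetilde P_i(\cdot|x_t),P_i(\cdot|x_t))$ if step $t$ lies in an open round of $i$, and $h_t=0$ otherwise. Define
$$\sigma=\min\Big\{t:\sum_{t'\le t}h_{t'}>\frac1K\Big\},\qquad\omega=\min\{t:|W_t|\ge b\},\qquad\zeta=\min\{\sigma,\omega\},$$
with $\min\emptyset=n+1$. The event $\{t<\zeta\}$ is known before $i$ moves at step $t$. Also,
$$\sum_{t<\zeta}h_t\le\min\{1,\Lambda\},\qquad\mathbb I\{\sigma\le n\}\le K\min\{1,\Lambda\}.\tag{3}$$

Call a round *live* if the sum of $h_t$ before it starts is at most $1/K$. Every step $t<\zeta$ lies in a live round, and every step of a live masked round satisfies $t<\zeta$. Let $F$ be the number of live masked rounds.

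Put $U(W)=W-W^2/(4b)$. We claim that on every path
$$-W_\omega+KcJ\le-U(W_\zeta)+LF+4b\,\mathbb I\{\sigma\le n\}.\tag{4}$$

- If $\omega\le\sigma$, then $\zeta=\omega$ and $J\le(\ell-1)F+n\,\mathbb I\{\omega\le n\}$. When $\omega\le n$, we have $Kcn=b/4\le W_\omega^2/(4b)$. Together with (1), this gives (4).
- If $\sigma<\omega$, the left side is at most $b+L+b/4\le3b$, while $-U(W_\zeta)\ge-b$. Again (4) holds.

After retirement, the increments of $W$ have conditional mean zero. Thus $\mathbb EW_{n+1}=\mathbb EW_\omega$.

### C.2 One Step

Let $t<\zeta$ and $\xi=\psi_t(z_{t+1}[i])$. Then
$$U(W_{t+1})-U(W_t)=\Big(1-\frac{W_t}{2b}\Big)\xi-\frac{\xi^2}{4b},$$
and the coefficient of $\xi$ lies in $[1/2,3/2]$. Let $\Delta_t$ be the conditional mean of this increment.

*Masked step, not final.* Here $\mathbb E\xi=\lambda v_t$ and $\mathbb E\xi^2\le2v_t$. Since $\lambda b\ge2$,
$$\Delta_t\ge\frac{\lambda v_t}2-\frac{v_t}{2b}\ge\frac{\lambda v_t}4.\tag{5}$$

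*Masked step, final.* Since $|\xi|\le L\le b$,
$$\Delta_t\ge-2L.\tag{6}$$

*Open step.* Write $p=P_i(\cdot|x_t)$, $\widetilde p=\widetilde P_i(\cdot|x_t)$ and $Q=v_t+L^2u_t+L^2h_t$. Since $z_t[i]=s_t[i]$, changing the other state coordinates one at a time gives $\mathrm{TV}(\widetilde p,\bar p_t)\le u_t$. Hence
$$|\widetilde p\psi_t|\le Lu_t,\qquad\widetilde p\psi_t^2\le v_t+L^2u_t .$$
The pointwise bound $p\le2\widetilde p+2(\sqrt p-\sqrt{\widetilde p})^2$ gives $p\psi_t^2\le2Q$. By Cauchy–Schwarz and the AM–GM inequality,
$$|(p-\widetilde p)\psi_t|\le\sqrt{2h_t\,(p+\widetilde p)\psi_t^2}\le\sqrt{6h_tQ}\le\tfrac32bh_t+Q/b .$$
Using $Q/b\le v_t/b+Lu_t+bh_t$, we obtain
$$\Delta_t\ge-\frac32\Big(Lu_t+\frac32bh_t+\frac Qb\Big)-\frac Q{2b}\ge-\frac{2v_t}b-4Lu_t-5bh_t.\tag{7}$$

### C.3 Comparing a Masked Round with an Open Round

Call a round *full* if its sum of $v_t$ reaches $\bar v$. Call an open round *spoiled* if it is not full, or its sum of $h_t$ exceeds $1/K$, or its sum of $u_t$ exceeds $1/K$.

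Condition on the history just before the coin of a round starting at time $t_0$. Let $\mathbb P_0$ and $\mathbb P_1$ be the conditional laws when the round is open and masked, respectively. We claim that
$$\mathbb P_1(\text{full})\ge\tfrac12-\mathbb P_0(\text{spoiled}).\tag{8}$$

To describe both cases by the same variables, introduce a process $y_t$ with $y_{t_0}=s_{t_0}[i]$. Draw $y_{t+1}$, conditionally independently of $z_{t+1}[i]$, from $P_i$ evaluated at $x_t$ with its $i$-th state coordinate replaced by $y_t$. Under $\mathbb P_1$, take $y_t$ to be the true state $s_t[i]$. Under $\mathbb P_0$, the true state is $z_t[i]$, and $y_t$ is an auxiliary process that affects nothing.

Record, in order of occurrence:

- the coins of the other components;
- their pairs $(s_{t+1}[j],z_{t+1}[j])$;
- the pairs $(y_{t+1},z_{t+1}[i])$.

Stop just before $i$ moves in its final step, or when $i$ retires, or when the episode ends. Pad the record with constants afterwards. The actions, the functions $\psi_{j,t}$, the sums $W_j$, the rounds of the other components, the stopping rule and the event "full" are the same functions of the record under both laws. The kernels differ in only two places.

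(i) For $j\ne i$, the law of $s_{t+1}[j]$ uses $z_t[i]$ under $\mathbb P_0$ and $y_t$ under $\mathbb P_1$. The squared Hellinger distance is at most $2\varepsilon_{ij}$, and it is zero at $t=t_0$. The total is at most $2\varepsilon(M)(\ell-1)\le2/K$.

(ii) The law of $z_{t+1}[i]$ is $P_i(\cdot|x_t)$ under $\mathbb P_0$ and $\bar p_t\cdot(1+\lambda\psi_t)$ under $\mathbb P_1$. Apply the triangle inequality through $\widetilde P_i(\cdot|x_t)$ and $\bar p_t$, and use $|\sqrt{1+e}-1|\le|e|$. The squared distance is at most $3(h_t+2u_t+\lambda^2v_t)$, with $x_t,h_t,u_t$ evaluated as in the open case.

The steps that are not final have $\sum_t\lambda^2v_t\le\lambda^2\bar v=1/K$. So if the open round is not spoiled, it is full, and the sum of squared distances is at most $(2+3+6+3)/K<1/4$. Lemma 4 with $\theta=1/4$ proves (8).

### C.4 Summing over Rounds

Give each live round the score
$$Y=\begin{cases}8L\,\mathbb I\{\text{full}\}-3L&\text{if it is masked,}\\-qL&\text{if it is open.}\end{cases}$$
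In a full masked round, the steps that are not final have total variance at least $\bar v-L^2\ge\bar v/2$. By (5), their $\Delta_t$ sum to at least $\lambda\bar v/8=8L$. The term $-3L$ accounts for (6) and for the round's share of $LF$. An open round has total variance at most $2\bar v$, so its terms $2v_t/b$ in (7) sum to at most $qL$. With (3), this gives
$$\mathbb E[U(W_\zeta)-LF]\ge\mathbb E\sum_{\text{live rounds}}Y-4L\,\mathbb E\sum_tu_t-5b\,\mathbb E\min\{1,\Lambda\}.\tag{9}$$

Whether a round is live is known before its coin is tossed. By (8) and $q\le1/2$, the conditional mean of its score is at least
$$q\big(L-8L\,\mathbb P_0(\text{spoiled})\big)-qL\ \ge\ -16qL\,\mathbb P(\text{open and spoiled}\mid\text{past}).$$

We now count the live, open, spoiled rounds.

- A round that is not full either lasts $\ell$ steps or is the last round. There are at most $Kn/\tau+1$ of these.
- At most one live round has $\sum h_t>1/K$.
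- At most $K\sum_tu_t$ rounds have $\sum u_t>1/K$.

Since $q=K^2\tau/n\le1/K$,
$$\mathbb E\sum_{\text{live rounds}}Y\ge-16qL\Big(\frac{Kn}\tau+2+K\,\mathbb E\sum_tu_t\Big)\ge-(16K^3+1)L-16L\,\mathbb E\sum_tu_t .$$
Combining this with (3), (4) and (9) proves (2).

### C.5 Summing over Components

By construction, $\sum_i\psi_{i,t}(z_{t+1}[i])$ telescopes to $\widetilde V_{t+1}(z_{t+1})-\widetilde P(\cdot|\bar x_t)\widetilde V_{t+1}$. Because $a_t$ is optimal at $z_t$, this equals $\widetilde V_{t+1}(z_{t+1})-\widetilde V_t(z_t)+\widetilde\mu(\bar x_t)$. Summing over $t$ gives
$$\widetilde V_1(s_1)-\sum_t\widetilde\mu(\bar x_t)=-\sum_iW_{i,n+1}.$$
Since $w(\widetilde M)\le c$, we have $\sum_t\big(\widetilde\mu(\bar x_t)-\widetilde\mu(x_t)\big)\le c\sum_iJ_i$. By Cauchy–Schwarz,
$$\sum_t|\widetilde\mu_i(x_t)-\mu_i(x_t)|\le\min\{n,\sqrt{n\Lambda_i}\}\le1+n\min\{1,\Lambda_i\}.$$
Therefore
$$\widetilde V_1(s_1)-\sum_t\mu(x_t)\le\sum_i\Big(-W_{i,n+1}+cJ_i+1+n\min\{1,\Lambda_i\}\Big).$$
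Finally,
$$L\sum_{i,t}u_{i,t}\le L\,\varepsilon(\widetilde M)\sum_jJ_j\le c\sum_jJ_j .$$
Take expectations and apply (2). The coefficient of $\mathbb E\sum_iJ_i$ is at most $(1+20-K)c<0$, so this term can be dropped. What remains is at most
$$m(16K^3+2)L+(17K^2+1)\,cn\sum_i\mathbb E\min\{1,\Lambda_i\}.$$
Both constants are at most $C_0$. ∎

## D REGRET ANALYSIS: GENERIC STRUCTURES (THEOREM 1)

If $T<\tau d\iota^2$, the bound follows from $\mathfrak R(T)\le T$. So assume $T\ge\tau d\iota^2$.

Consider a complete episode starting at $s$. Since $V^M_{kn}\le k\max_{s'}V_n^M(s')$ for all $k$, regularity gives $mng^\star\le V_n^M(s)+mL$. The choice of $\widetilde M$ then yields
$$mng^\star\le\widetilde V_1(s)+mL+1+C_0cn\big(B(M)-B(\widetilde M)\big).\tag{10}$$

Let $\nu_i(o)$ count the visits to context $o$ during the episode. If both models are plausible at $i$, each visit contributes at most $8\beta_i/N_i(o)$ to $\Lambda_i$. Hence
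$$\sum_i\min\{1,\Lambda_i\}\le B(M)+B(\widetilde M)+\Gamma,\qquad\Gamma:=8\sum_i\beta_i\sum_{o:\,\nu_i(o)>0}\min\Big\{1,\frac{\nu_i(o)}{N_i(o)}\Big\},$$
where the minimum is $1$ if $N_i(o)=0$. Apply Lemma 2, conditionally on the past, and add (10). The terms $B(\widetilde M)$ cancel, leaving
$$\mathbb E\Big[mng^\star-\sum_t\mu(x_t)\Big]\le(C_0+2)mL+C_0cn\,\mathbb E\big[2B(M)+\Gamma\big].$$

Lemma 3 gives $\mathbb EB(M)\le m/T$. Since $\min\{1,y\}\le\log_2(1+y)$, the terms $\min\{1,\nu_i(o)/N_i(o)\}$ of one context sum over all episodes to at most $1+\log_2T\le2\iota$. So the values of $\Gamma$ sum to at most $48md\iota^2$.

An incomplete last episode adds at most $n$ to the regret. Summing over episodes and dividing by $m$,
$$\mathbb E\,\mathfrak R(T)\le n+(C_0+2)\frac{c\tau T}n+2C_0c+48C_0\,cnd\iota^2 .$$
The episode length $n$ lies between $K^3$ and $2K^3$ times $\sqrt{\tau T/(d\iota^2)}$. Every term is therefore $\mathcal O(c\iota\sqrt{\tau dT})$. The second statement follows from Lemma 1. ∎

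## E REGRET LOWER BOUND (THEOREM 2)

The instances are controlled versions of the noisy voter model (Granovsky and Madras, 1995). The information argument follows Jaksch et al. (2010).

### E.1 Construction

There is an absolute $h>0$ such that, for every $m\ge5$, some $4$-regular graph on $[m]$ has at least $h\min\{|I|,m-|I|\}$ edges leaving each vertex set $I$. For large $m$ this follows from Bollobás (1988). For the finitely many other $m$, take any connected $4$-regular graph.

Let $\mathcal S_i=\{0,1\}$ and $\mathcal A=[A]^m$. The scope of $i$ consists of its own state and action and the states of its four neighbors. Its reward is $s[i]$. We distinguish two cases.

- If $\rho\ge1/2$, let $\eta=2(1-\rho)$, and let $e_i(s)$ be the fraction of neighbors of $i$ whose state differs from $s[i]$.
- If $\rho<1/2$, let $\eta=1$ and $e_i\equiv1$.

In both cases $\eta\le\min\{1,2(1-\rho)\}$. Each component has a hidden action $a_i^\star$. Put $\theta_i(a_i^\star)=1$, and $\theta_i(a)=-1/(A-1)$ for the other actions. For $0<\delta\le\eta/4$, let
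$$\alpha=\frac1{\tau(1-\delta)}\le\frac4{3\tau}.$$
Component $i$ flips with probability
$$f_i(x)=\alpha\Big[\frac\eta2+(1-\eta)e_i(s)+\delta\,\theta_i(a[i])\,(1-2s[i])\,e_i(s)\Big].$$
This probability is positive, so the FMDP is communicating. It satisfies
$$\alpha e_i/4\le f_i\le\min\{2/3,\ \alpha(\eta/2+e_i)\}.\tag{11}$$

We check membership in $\mathbb M_{\mathcal G}(\tau,\rho,1)$. Clearly $w(M)=1$. With the neighbors and the action fixed, the flip probabilities at $s[i]=0$ and $s[i]=1$ sum to a number in $[\alpha(1-\delta),\alpha(1+\delta)]\subseteq[1/\tau,1]$. By Remark 1(b), the pursuit diameter is at most $\tau$. In the second case $\varepsilon(M)=0$. In the first,
$$\tau\,\varepsilon(M)\le\frac{1-\eta+\delta}{1-\delta}\le1-\frac\eta2=\rho .$$

Let $\xi_t=\frac1m\sum_is_t[i]-\frac12$ and $G_t=\frac1m\sum_i\theta_i(a_t[i])e_i(s_t)$. The mean change of $s[i]$ is $(1-2s[i])f_i$. The terms with coefficient $1-\eta$ cancel along the edges, so
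$$\mathbb E[\xi_{t+1}\mid x_t]=(1-\alpha\eta)\xi_t+\alpha\delta G_t.\tag{12}$$

### E.2 The Optimal Gain

Always play $a^\star$, and take expectations under the stationary law. Let $\bar e=\frac1m\sum_ie_i$. By (12), $\mathbb E\xi=(\delta/\eta)\,\mathbb E\bar e$. We claim that
$$\mathbb E\bar e\ge e_0:=\frac h{24+6h}.$$
This is trivial in the second case. In the first, conditional independence and (11) give $\mathrm{Var}(\xi_{t+1}\mid x_t)\le\alpha(\eta/2+\bar e)/m$. By (12) and convexity of the square,
$$\mathbb E\xi^2\le(1-\alpha\eta)\,\mathbb E\xi^2+\alpha\eta\Big(\frac\delta\eta\Big)^2+\frac{\alpha(\eta/2+\mathbb E\bar e)}m .$$
Since $m\ge5$ and $\eta m\ge2$, this gives $\mathbb E\xi^2\le\frac16+\frac12\mathbb E\bar e$. Expansion gives $\bar e\ge\frac h2(\frac14-\xi^2)$. These two inequalities prove the claim. Hence
$$g^\star\ge\frac12+\frac{\delta e_0}\eta.\tag{13}$$

### E.3 The Learner's Reward

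Start from any state with $\xi_1\le0$. Solving (12) gives
$$\sum_{t=1}^T\mathbb E\xi_t\le\frac\delta\eta\cdot\frac1m\sum_i\mathbb E\,\Xi_i,\qquad\Xi_i:=\sum_{t=1}^T\big(1-(1-\alpha\eta)^{T-t}\big)\,\theta_i(a_t[i])\,e_i(s_t).\tag{14}$$
Note that $|\Xi_i|\le T$.

Draw the hidden actions independently and uniformly. Fix $i$ and the other hidden actions. Let $\mathbb P_\circ$ be the law of the trajectory when the term containing $\theta_i$ is removed from $f_i$. This law does not depend on $a_i^\star$. For every action $a$, the average of $\theta_i(a)$ over $a_i^\star$ is $0$, and that of $\theta_i(a)^2$ is $1/(A-1)\le2/A$. In particular, $\mathbb E_\circ\Xi_i$ averages to zero.

By (11), step $t$ contributes at most
$$\frac{(\alpha\delta\theta_ie_i)^2}{f_i(1-f_i)}\le\frac{16\,\delta^2\,\theta_i(a_t[i])^2}\tau$$
to $\mathrm{KL}(\mathbb P_\circ\|\mathbb P)$. The average of this divergence over $a_i^\star$ is therefore at most $32\delta^2T/(\tau A)$. By Pinsker's and Jensen's inequalities, the average of $\mathbb E\,\Xi_i$ is at most $8\delta T\sqrt{T/(\tau A)}$.

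With (13) and (14), the average expected regret is at least
$$\frac{\delta T}\eta\Big(e_0-8\delta\sqrt{\frac T{\tau A}}\Big).$$
Choose $\delta=\min\{\eta/4,\ (e_0/16)\sqrt{\tau A/T}\}$. The theorem follows with $c_0=e_0^2/64$. ∎

## F DETAILS OF THE EXAMPLES

### F.1 Proof of Proposition 1

Each component has a sign in $\{-1,1\}$ and is either *free* or *locked*. There are two joint actions: all components *draw*, or all *lock*. At each step, with probability $1/\tau$, a component is reset to free with a uniform sign. Otherwise:

- A locked component does not change.
- Under *lock*, a free component becomes locked and keeps its sign.
- Under *draw*, a free component receives a new sign, with mean $\delta$ in $\widetilde M$ and mean $0$ in $M$.

The reward is $(1+f)/2$. Here $f$ is the sign for a locked component, $-\tau\delta/4$ for a free component that draws, and $0$ for a free component that locks. Coupling the resets gives pursuit diameter at most $\tau$. The local Hellinger errors are at most $\delta$. Start with all components free and with balanced signs.

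Given the action, the empirical distribution of the four local states follows a linear map, up to an expected error $\mathcal O(m^{-1/2})$. Fix $n$. By backward induction, the optimal action values of $\widetilde M$, divided by $m$, converge uniformly to those of the resulting deterministic control problem. These limits are continuous.

In that problem, let $\Phi_k(\nu)$ be the optimal total of $f$ over $k$ steps from the distribution $\nu$. Let $\nu^0$ be the initial distribution, and let $\nu^1$ be its image under *lock*. With $k$ steps left, locking at $\nu^0$ is worth $\Phi_{k-1}(\nu^1)$. Drawing once and then locking is worth
$$-\frac{\tau\delta}4+\Phi_{k-2}(\nu^1)+\delta\sum_{j=2}^{k-1}(1-1/\tau)^j,$$
because the extra signed mass of locked components decays at the same rate under both actions.

No step reachable from $\nu^0$ has mean $f$ above $\delta$, so $\Phi_{k-1}(\nu^1)\le\Phi_{k-2}(\nu^1)+\delta$. For $k\ge\tau+2$, the sum above is at least $0.48\tau$. Drawing is then strictly better, since $0.48\tau-\tau/4-1>0$.

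In $M$, drawing keeps all components free, with independent uniform signs. So with probability $1-o(1)$ as $m\to\infty$, the greedy policy draws for the first $n-\tau-1$ steps. In the remaining steps, the mean of $f$ is at most $o(1)$. Its expected reward per component is therefore at most
$$\frac n2-\frac{(n-\tau-1)\tau\delta}8+o(1).$$
Always locking shows that $\widetilde V_1(s_1)\ge mn/2$. Since $n-\tau-1>n/2$, the claim holds for large $m$. ∎

### F.2 Proof of Proposition 2

Both components receive reward $\mathbb I\{s[1]=s[2]\}$, and they start equal. Component 2 flips at every step. Component 1 has two actions, one of which is *safe*, and it flips unless it *slips*. When the states are equal, it slips with probability $0$ under the safe action and $\varepsilon$ under the other. When they differ, it slips with probability $1/(2T)\le\varepsilon$.

The two models differ in which action is safe. Both are communicating and have $g^\star=1$. The base MDPs flip deterministically and have diameter $1$.

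Fix the learner's random seed. Until the first slip, it behaves identically in both models. Along the trajectory without slips, some action is played at least $T/8\ge1/\varepsilon$ times in the first $\lfloor T/2\rfloor$ steps. In the model where that action is unsafe, a slip occurs during these steps with probability at least $1/2$. With conditional probability at least $1/2$, there is no further slip before time $T$, and the regret is then at least $T/2$. Regret is nonnegative on every path, so averaging over the seed and the two models gives at least $T/16$. ∎
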